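# Sharp Data Reduction Rates for Data-Driven Reach-Avoid Sets of Systems with Round Velocity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-driven Hamiltonian (DDH) of Choi et al. computes a guaranteed safe set from sampled velocities of an unknown system, at a cost proportional to the number of samples kept. We determine, up to constant factors, how many noise-free samples must be kept to certify every state of safety margin $\epsilon$. We treat finite-horizon reach-avoid problems in $\mathbb R^n$, $n\ge2$, with a smooth target inside a smooth, compact, connected constraint set that the safe set does not fill. The velocity sets are smooth, strongly convex neighborhoods of the origin, and the known Lipschitz bound has some slack. For every such problem, the smallest dataset has order $\epsilon^{-(n+1)/2}$ if $n\le4$, $\epsilon^{-3}\log^4(1/\epsilon)$ if $n=5$, and $\epsilon^{-(2n-1)/3}$ if $n\ge6$. If one dataset must serve an interval of horizons, the critical dimension drops from five to three. The DDH attains these rates on a tree of merging trajectories, and no sound method with the same prior does better. The safe set need not be smooth, and optimal trajectories may run along obstacles.

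## I. Introduction

Hamilton-Jacobi reachability verifies safety by solving a partial differential equation whose Hamiltonian depends on the dynamics. Choi et al. [1] replace the Hamiltonian by a lower bound built from sampled velocities and a Lipschitz constant. Each evaluation of this bound scans the dataset, so their algorithm discards samples that are never used. In their tiltrotor study, 4,294 of 43,000 samples survive. This raises the question of how far such a reduction can go, and what the surviving data should look like.

The DDH has since been extended to noisy data [2] and to running costs [3], but we know of no published bound on the size of the smallest adequate dataset. For a different observation model, Liu et al. [4] show that recovering a reachable set of an autonomous system from independent samples takes about $\epsilon^{-n}$ of them. Ouyang et al. [5] reduce the data needed to reach a target by exploiting energy structure.

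We show that the ability to steer changes the exponent. A state can accept a small detour to join a well-sampled trajectory, and such trajectories can be merged in turn. Merging nearly shortest paths over geometric scales is the idea behind Solomon's Steiner shallow-light trees [6], recently extended to higher dimensions [7]. Those works minimize the length of a network in a known Euclidean metric. Here the metric must itself be certified, the sampling rate varies between branches, and the lower bound must cover arbitrary datasets.

Under the assumptions of Section II, the contributions are as follows:

- We find the exact order of the smallest certifying dataset for every system in the class, including the logarithms in the critical dimensions.
- We prove that every sufficiently dense dataset contains a subset of this size that suffices for the DDH.
- We prove the matching lower bound for all sound methods, even if each sampled state reveals its whole velocity set.
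- We show that uniform grids need order $\epsilon^{-n}$ states. So does every dataset for an integrator with a box of inputs in place of a ball.

*Notations.* The norm is Euclidean and $\#$ denotes cardinality. Positive constants $c,C$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on the system, the Lipschitz bound, the safety specification and the horizons. Unnumbered constants may change between lines. The margin $\epsilon>0$ is always sufficiently small.

## II. Problem Formulation & Background

### A. Problem Formulation

Consider $\dot x=f(x,u)$ with $x\in\mathbb R^n$, $n\ge2$, and $u$ in a compact set $U$. The field $f$ is continuous, bounded and $L_0$-Lipschitz in $x$. The verifier knows a bound $L>L_0$. Write $F(x)=f(x,U)$.

**Assumption 1** (Round velocity sets). $F(x)=\{v:\Lambda(x,v)\le1\}$, where $\Lambda$ is positively homogeneous of degree one in $v$. For $v\ne0$, it is smooth and positive, and $\partial_v^2(\Lambda^2)$ is positive definite.

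An example is $\dot x=f_0(x)+G(x)u$, $\|u\|\le1$, with smooth coefficients, $G$ invertible and $\|G^{-1}f_0\|<1$. It describes a vehicle that must get home by a deadline through an unknown wind.

**Assumption 2** (Smooth specification). The functions $g,l$ are Lipschitz, and smooth with nonzero gradient near their zero sets. The constraint set $\Omega=\{g\ge0\}$ is compact and connected. The target $\{l\ge0\}$ is nonempty and lies in $\{g>0\}$.

The reach-avoid value function [8] and safe set are

$$V(x,t)=\sup_{u(\cdot)}\max_{s\in[0,t]}\min\Big\{l(x(s)),\min_{r\in[0,s]}g(x(r))\Big\},\qquad S(t)=\{V(\cdot,t)\ge0\}. \tag{1}$$

A dataset is a finite nonempty set $\mathcal D=\{(x^i,u^i,v^i)\}$ with $v^i=f(x^i,u^i)$. Its DDH is

$$\widehat H(x,p)=\max_i\big\{p^\top v^i-L\|x-x^i\|\,\|p\|\big\}.$$

This is the Hamiltonian of the game [1, Appendix]

$$\dot{\hat x}=v^{i(s)}+w(s),\qquad \|w(s)\|\le L\|\hat x-x^{i(s)}\|. \tag{2}$$

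We define $\widehat V$ as the infimum over non-anticipative strategies for $w$ of the supremum over $i(\cdot)$ of the payoff in (1). Let $\widehat S(t)=\{\widehat V(\cdot,t)\ge0\}$.

Let $S^*(t)$ be the intersection of the safe sets of all continuous fields $f'$ that are $L$-Lipschitz in $x$ and agree with $\mathcal D$. No sound method can certify more than $S^*(t)$. Since $w=f'(\hat x,u^i)-v^i$ is admissible in (2), we have $\widehat S(t)\subseteq S^*(t)$, as in [1, Thm. 1].

Fix a set of horizons $I=[t_1,t_2]$ with $0<t_1\le t_2<\infty$ and $S(t_1)\ne\Omega$. Let $\widehat N(\epsilon)$ be the least size of a dataset such that

$$\{V(\cdot,t)\ge\epsilon\}\subseteq\widehat S(t)\qquad\text{for all }t\in I. \tag{3}$$

Define $N^*(\epsilon)$ likewise with $S^*$ in place of $\widehat S$, so that $N^*\le\widehat N$. Our goal is to determine both.

### B. Minimum-Time Geometry

The function $\Lambda$ is a complete Finsler metric, with length $\mathrm{Len}(\gamma)=\int\Lambda(\gamma,\dot\gamma)$. A *path* is a Lipschitz curve with $\Lambda(\gamma,\dot\gamma)=1$ almost everywhere. It is a trajectory of $f$ whose duration equals its length. Without obstacles, shortest paths are *geodesics*: smooth solutions of the Euler-Lagrange equation, which depend smoothly on initial position and velocity [9].

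For $a\in[0,a_0]$, with $a_0$ small, let $\Omega_a=\{g\ge a\}$. Let $d_a(x,y)$ be the least length of a path from $x$ to $y$ in $\Omega_a$, and let $T_a(x)=\min_{l(y)\ge a}d_a(x,y)$. Minimizers exist by compactness and convexity, and we call them *optimal*. Then

$$V(x,t)\ge a\iff x\in\Omega_a\ \text{ and }\ T_a(x)\le t.$$

Choose a smooth compactly supported field $Z$ with $\nabla g^\top Z=1$ on $\{0\le g\le2a_0\}$ and $\nabla l^\top Z=1$ on $\{0\le l\le2a_0\}$. For $b\ge0$ and $a+b\le a_0$, its flow $\Psi_b$ maps $\Omega_a$ onto $\Omega_{a+b}$, and likewise for the targets. It changes lengths by a factor $1+O(b)$.

The domains $\Omega_a$ are therefore connected and uniformly smooth. Hence $d_a(x,y)\asymp\|x-y\|$, and $T_a$ is uniformly Lipschitz. Transporting optimal paths by $\Psi$ gives

$$T_{a+b}(\Psi_b(x))\le T_a(x)+Cb,\qquad T_0\le T_a\le T_0+Ca\ \text{ on }\Omega_a. \tag{4}$$

## III. Data Trees

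### A. Concept

We measure how well the data support velocity $v$ at state $x$ by

$$e_{\mathcal D}(x,v)=\min_\mu\Big\{\Big\|v-\sum_i\mu_iv^i\Big\|+L\sum_i\mu_i\|x-x^i\|\Big\},$$

where $\mu$ ranges over probability vectors.

**Proposition 1** (Replay). There is a constant $C_0$ with the following property. Let $\gamma$ be a path on $[0,s_*]$, where $s_*\le t\le t_2$, and put $A(s)=\int_0^se_{\mathcal D}(\gamma,\dot\gamma)$. If $g(\gamma(s))\ge C_0A(s)$ for all $s$ and $l(\gamma(s_*))\ge C_0A(s_*)$, then $\gamma(0)\in\widehat S(t)$.

*Proof.* Choose minimizers $\mu(s)$ measurably. Divide time into intervals of length at most $\Delta$, and on each play index $i$ for time $\int\mu_i$. For every disturbance in (2),

$$\|\hat x(s)-\gamma(s)\|\le A(s)+o(1)+L\int_0^s\|\hat x-\gamma\|,$$

uniformly as $\Delta\to0$. Gronwall's inequality gives the claim with $C_0=e^{Lt_2}\max\{\operatorname{Lip}g,\operatorname{Lip}l\}$. ∎

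The following informal count explains the rates. Moving sideways by $\lambda$ during time $\tau$ costs about $\lambda^2/\tau$ in arrival time. Following a path sampled at spacing $h$ for time $\tau$ costs about $h\tau$ in margin. If each may cost $\eta$, we can take $\lambda=\sqrt{\eta\tau}$ and $h=\eta/\tau$.

States near the boundary of the safe set use branches of duration $\tau$ within a layer of thickness $W(\tau)=t_2-t_1+\tau$. This scale therefore uses

$$M(\tau,\eta):=W(\tau)\,(\eta\tau)^{(1-n)/2}\,\frac{\tau}{\eta}\ \asymp\ \eta^{-(n+1)/2}\,\tau^{(n_c-n)/2} \tag{5}$$

samples, where

$$n_c=5\ \text{ if }t_1=t_2,\qquad n_c=3\ \text{ if }t_1<t_2.$$

The scales run from $\tau=\epsilon^{1/3}$, where $\lambda\approx h$, up to $\tau\approx1$. The longest branches dominate for $n<n_c$, and the shortest for $n>n_c$. At $n=n_c$, all scales contribute and must share the margin.

### B. Minimal Datasets & Safe Sets

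Define

$$R(\epsilon)=\epsilon^{-(n+1)/2}\times\begin{cases}1,&n<n_c,\\ \log^{(n+3)/2}(1/\epsilon),&n=n_c,\\ \epsilon^{-(n-n_c)/6},&n>n_c.\end{cases}$$

All results in this subsection are in the setting of Section II-A.

**Theorem 1.** Under Assumptions 1 and 2, $\ \widehat N(\epsilon)\asymp N^*(\epsilon)\asymp R(\epsilon)$.

| $n$ | One horizon | Interval of horizons |
|---|---|---|
| 2 | $\epsilon^{-3/2}$ | $\epsilon^{-3/2}$ |
| 3 | $\epsilon^{-2}$ | $\epsilon^{-2}\log^3(1/\epsilon)$ |
| 4 | $\epsilon^{-5/2}$ | $\epsilon^{-8/3}$ |
| 5 | $\epsilon^{-3}\log^4(1/\epsilon)$ | $\epsilon^{-10/3}$ |
| $\ge6$ | $\epsilon^{-(2n-1)/3}$ | $\epsilon^{-2n/3}$ |

The theorem follows from two stronger statements. Call a dataset *$h$-dense* if every $x\in\Omega$ and $v\in F(x)$ satisfy $\|x-x^i\|+\|v-v^i\|\le h$ for some $i$.

**Theorem 2** (Data reduction). Every $c\epsilon$-dense dataset has a subset of $O(R(\epsilon))$ points that satisfies (3).

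The proof, in Appendix B, merges optimal paths at dyadic scales and applies Proposition 1.

For a finite nonempty set $X$ of states, put

$$\rho(x)=\min\{1,\operatorname{dist}(x,X)\},\qquad f_X=\frac{f}{1+\kappa\rho},\qquad\kappa=\min\Big\{1,\frac{L-L_0}{\sup\|f\|}\Big\}.$$

The field $f_X$ is $L$-Lipschitz in $x$ and equals $f$ on $X\times U$.

**Theorem 3** (Lower bound). Suppose that, for every $t\in I$, the safe set of $f_X$ contains $\{V(\cdot,t)\ge\epsilon\}$. Then $\#X\gtrsim R(\epsilon)$. If moreover $X$ is $h$-separated, then $h=O(\epsilon)$.

The proof, in Appendix C, shows that each initial state needs many samples while each sample serves few initial states. By the last claim, a uniform grid on $\Omega$ needs order $\epsilon^{-n}$ states.

*Proof of Theorem 1.* Dense datasets exist by compactness, so Theorem 2 gives $\widehat N\lesssim R$. A dataset with state set $X$ is consistent with $f_X$, so Theorem 3 gives $N^*\gtrsim R$. Finally, $N^*\le\widehat N$. ∎

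**Remark 1.** Theorem 2 holds for all four uncertainty models of [1], because each uncertainty set lies in a ball of radius $O(\|x-x^i\|)$.

### C. Running Example: Ball and Box Inputs

Take $\dot x=u$ with one horizon $t$, $l=1-\|x\|$ and $g=2+t\sqrt n-\|x\|$. If $U$ is the unit ball, Theorem 1 applies. In dimension three, order $\epsilon^{-2}$ samples then suffice. Corners in $U$ can remove the saving entirely.

**Proposition 2.** If $U=[-1,1]^n$ in this example, then $N^*(\epsilon)\gtrsim\epsilon^{-n}$.

*Proof.* Let $X$ be the state set of a certifying dataset, and let $\mathbf 1=(1,\dots,1)$. Take a unit vector $\nu$ with all entries at least $1/(2\sqrt n)$. The state $x=(1-\epsilon)\nu+t\mathbf 1$ has $V(x,t)\ge\epsilon$, so it is safe for $f_X$.

Changing time gives a solution of $\dot\sigma=u$ from $x$ that reaches the target at a time $s_*$ with $s_*+\kappa\int\rho(\sigma)\le t$. The inequality $\nu^\top\sigma(s_*)\le1$ reads

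$$(t-s_*)\,\nu^\top\mathbf 1+\int_0^{s_*}\nu^\top(u+\mathbf 1)\le\epsilon.$$

Both terms are nonnegative. Hence $t-s_*$, $\int\rho(\sigma)$ and $\|\sigma(s)-(x-s\mathbf 1)\|$ are all $O(\epsilon)$. At least half of the segment $x-s\mathbf 1$, $s\in[0,s_*]$, is thus within $C\epsilon$ of $X$. This requires $c/\epsilon$ points of $X$ in its $C\epsilon$-neighborhood. Varying $\nu$ gives $c\epsilon^{1-n}$ parallel segments with disjoint such neighborhoods. ∎

## IV. Conclusion & Future Work

For round velocity sets, the DDH needs no more data, up to a constant, than any sound method with the same prior. An order-optimal dataset lies along a tree whose branches are sampled more finely as they merge.

Assumption 1 excludes underactuated and drift-dominated systems, and we make no claim for the tiltrotor of [1]. The constants are not uniform in the dimension. The construction uses the true optimal paths, so it bounds the data that must be *kept*, which may be less than the data that must be collected. Selecting the subset efficiently from the data alone, and deciding whether the reduction rule of [1] attains these rates, remain open.

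## Appendix A: Geometry of Optimal Paths

Fix $a\in[0,a_0]$ and write $d=d_a$, $T=T_a$. Constants are uniform in $a$. Let $\delta$ be the Euclidean distance to $\partial\Omega_a$, and $d^\circ$ the Finsler distance without obstacles. The time lost by passing through $p$ is

$$E(x,p)=d(x,p)+T(p)-T(x)\ge0.$$

Let $\gamma$ be a path on $[-r,r]$, $r\le1$, in a fixed bounded region. Let $\Phi$ be smooth with bounded derivatives and $\Phi(y,0)=y$. Unless stated otherwise, $\Phi(y,z)=y+z$. Put

$$\gamma_z(s)=\Phi\big(\gamma(s),(1-|s|/r)z\big).$$

For $\|z\|\le cr$, we have $\|\dot\gamma_z\|\asymp1$, and the first two $z$-derivatives of $\gamma_z$ and $\dot\gamma_z$ are $O(1/r)$. The second $z$-derivative of $\Lambda(\gamma_z,\dot\gamma_z)$ is therefore $O(r^{-2})$. Thus, for some vector $P$,

$$\mathrm{Len}(\gamma_z)=\mathrm{Len}(\gamma)+P^\top z+O(\|z\|^2/r). \tag{6}$$

The same holds for paths on $[0,r]$. Lemma 1 below is the usual semiconcavity argument [10], and Lemma 2(a) is the corner-cutting estimate familiar from Mather's crossing lemma [11].

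**Lemma 1** (Detours). Suppose $d(x,p),T(p)\ge r$ and $\|z\|\le cr$. Let $\gamma$ follow optimal paths from $x$ to $p=\gamma(0)$ and then to the target. If $\gamma_{\pm z}$ stay in $\Omega_a$, then

$$E(x,\Phi(p,z))\le2E(x,p)+C\|z\|^2/r.$$

*Proof.* Leave $\gamma$ unchanged outside $[-r,r]$. By (6), the two perturbed lengths sum to at most $2T(x)+2E(x,p)+C\|z\|^2/r$. One is at least $T(x)$, and the other is at least $T(x)+E(x,\Phi(p,z))$. ∎

**Lemma 2** (Corners). Let $x,q,y\in\Omega_a$ and $r\le1$.

(a) Suppose two shortest geodesics of lengths at least $r$ lead from $x$ to $q$ to $y$, with a velocity jump of norm $\theta$ at $q$. Then $cr\theta^2\le d^\circ(x,q)+d^\circ(q,y)-d^\circ(x,y)$.

(b) $d^\circ(x,y)\le d(x,y)\le d^\circ(x,y)+C\|x-y\|^3$.

(c) If $d(x,q),d(q,y)\in[r,3r]$ and $d(x,q)+d(q,y)-d(x,y)=O(r^3)$, then

$$\frac{q-x}{d(x,q)}-\frac{y-q}{d(q,y)}=O(r).$$

(d) Optimal paths have $C$-Lipschitz velocity.

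*Proof.* (a) By the Euler-Lagrange equation, (6) holds with $P=\partial_v\Lambda(q,v_-)-\partial_v\Lambda(q,v_+)$, where $v_\mp$ are the incoming and outgoing velocities. On $\{\Lambda=1\}$, the map $\partial_v\Lambda$ equals the strongly monotone map $\partial_v(\Lambda^2/2)$. Hence $c\theta\le\|P\|\le C$. Take $z=-c'rP$ with $c'$ small.

(b) Let $\gamma$ be a shortest geodesic from $x$ to $y$, and now let $r$ be its length. We may assume that $r$ is small and that $\gamma$ leaves $\Omega_a$. Then $g$ is smooth near $\gamma$ and $\|\nabla g(x)\|\ge c$. Set

$$\tilde\gamma(s)=\gamma(s)+C's(r-s)\nabla g(x).$$

For $C'$ large and then $r$ small, $(g\circ\tilde\gamma)''\le C-cC'<0$. By concavity, $\tilde\gamma$ stays in $\Omega_a$. The first variation of length vanishes and the velocity changes by $O(r)$, so $\mathrm{Len}(\tilde\gamma)=r+O(r^3)$.

(c) We may assume $r$ is small. By (b) and (a), the shortest geodesics from $x$ to $q$ and from $q$ to $y$ have a velocity jump $O(r)$. Their accelerations are bounded, which gives the claim.

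(d) By (c), the mean velocities on the two halves of any time interval of length $r$ differ by $O(r)$. Bisect repeatedly and sum the geometric series. By Lebesgue differentiation, the velocity is almost everywhere within $O(r)$ of its mean on that interval. ∎

**Lemma 3** (Thin layers). For $a=0$ and all $\tau>0$, $\ \operatorname{vol}\{|T-t_1|\le\tau\}=O(\tau)$.

*Proof.* Let $\gamma$ be an optimal path to the target from an interior point $x$ with $T(x)>t_1/8$. We claim that $\delta(\gamma(s))\ge\delta(x)/2$ for $s\le c\sqrt{\delta(x)}$. This is clear unless $\delta(x)$ is small. In that case, by Lemma 2(d), $\delta\circ\gamma$ is nonnegative with Lipschitz derivative on an interval of fixed length. Evaluating it at $s=\sqrt{\delta(x)}$ gives $(\delta\circ\gamma)'(0)\ge-C\sqrt{\delta(x)}$, and the claim follows.

Applying (6) on this initial interval gives

$$T(x+z)+T(x-z)-2T(x)\le C\|z\|^2\delta(x)^{-1/2}\qquad\text{for }\|z\|\le c\,\delta(x).$$

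Thus $\Delta T\le C\delta^{-1/2}$ as a distribution on the interior of $\{T>t_1/8\}$.

We may assume $\tau<t_1/4$. Let $\psi$ vanish outside $[t_1/4,t_1+\tau]$, equal $2\tau$ on $[t_1/2,t_1-\tau]$, and interpolate linearly in between. Let $\chi=\min\{1,(\delta/\tau-1)_+\}$. Testing against $\psi(T)\chi$ yields

$$\int_{|T-t_1|\le\tau}\chi\|\nabla T\|^2\le C\tau\int_\Omega\big(\delta^{-1/2}+1+\|\nabla\chi\|\big)=O(\tau).$$

Off the target, $\|\nabla T\|\ge c$ almost everywhere, since $T$ falls at unit rate along optimal paths. The set $\{\chi<1\}$ has volume $O(\tau)$. ∎

**Lemma 4** (Merging cells). Let $a\le\tau\le c$, $0<\eta\le c\tau$ and $\lambda=\sqrt{\eta\tau}$. Then $\Omega_a$ has a partition into cells of diameter $O(\lambda)$ such that:

(i) $O(W(\tau)\lambda^{-n})$ cells meet $\{t_1-4\tau\le T\le t_2\}$.

(ii) If $p,q$ share a cell, $E(x,p)=0$ and $d(x,p),T(p)\ge\tau$, then $E(x,q)=O(\eta)$.

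*Proof.* Partition $\{\delta\ge\tau\}$ by a cubic grid of side $\lambda$. For these cells, Lemma 1 with $r=c'\tau$ gives (ii). By (4), the cube of a cell counted in (i) lies in $\{t_1-C\tau\le T_0\le t_2+C\tau\}$. This set has volume $O(W(\tau))$, by Lemma 3 if $t_1=t_2$ and by compactness otherwise.

On $\{\delta<\tau\}$ use coordinates $(\pi,\delta)$, where $\pi$ is the nearest boundary point. Cut $\partial\Omega_a$ into $O(\lambda^{1-n})$ pieces of diameter at most $\lambda$. Cut the range of $\delta$ into intervals $[k^2\eta,(k+1)^2\eta)$, $k\ge0$. The product cells have diameter $O(\lambda)$, and their number is $O(\lambda^{1-n}\sqrt{\tau/\eta})=O(\tau\lambda^{-n})$. This proves (i).

For (ii) in a product cell, first move $p$ to $p'=(\pi(q),\delta(p))$. Apply Lemma 1 with $r=\tau$, $z=\pi(q)-\pi(p)$ and

$$\Phi(y,z)=\big(\pi(\pi(y)+z),\,\delta(y)\big).$$

This map preserves $\delta$, so the perturbed curves stay in $\Omega_a$ and $E(x,p')=O(\eta)$.

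Next, $\|q-p'\|\le(2k+1)\eta$. For $k$ below a large constant, Lipschitz continuity of $E$ finishes the proof. For larger $k$, apply Lemma 1 with the translation $z=q-p'$ and $r=c'k^2\eta$. Its hypotheses hold because $\delta(p')\ge k^2\eta$, $\|z\|/r=O(1/k)$ and $d(x,p'),T(p')\ge\tau/2$. The added loss is $O(\|z\|^2/r)=O(\eta)$. ∎

## Appendix B: Proof of Theorem 2

**Lemma 5** (One tree). There is a constant $C_1$ such that, for small $\beta>0$ and $a\le\beta^{1/3}$, some dataset $\mathcal D$ of $O(R(\beta))$ points with states in $\Omega_a$ has the following property. Every $x\in\Omega_a$ with $t_1-\beta^{1/3}\le T_a(x)\le t_2$ is joined to $\{l\ge a\}$ by a path $\gamma$ in $\Omega_a$ with

$$\mathrm{Len}(\gamma)\le T_a(x)+C_1\beta,\qquad\int e_{\mathcal D}(\gamma,\dot\gamma)\le C_1\beta.$$

*Proof.* **Scales.** Let $\tau_j=2^j\beta^{1/3}$ for $0\le j\le J$, where $\tau_J\asymp1$ is at most $t_1/5$ and small enough for Lemma 4. Set $\eta_0=\beta$. For $j\ge1$, set

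$$\eta_j=\frac{\beta}{(1+J-j)^2},\qquad\frac\beta J,\qquad\frac\beta{(1+j)^2}$$

in the cases $n<n_c$, $n=n_c$ and $n>n_c$, respectively. By (5),

$$\sum_j\eta_j=O(\beta),\qquad\sum_jM(\tau_j,\eta_j)=O(R(\beta)). \tag{7}$$

**Waypoints.** Take the cells of Lemma 4 for $(\tau_j,\eta_j)$, and write $\lambda_j=\sqrt{\eta_j\tau_j}$. Consider the levels in $[t_1-4\tau_j,t_2]$ that belong to a uniformly shifted copy of $\tau_j\mathbb Z$. Wherever the corresponding level set of $T$ meets a cell, choose one *waypoint* in the intersection.

A cell meets $O(\lambda_j/\tau_j)$ level sets on average over the shift. Fix a shift for which the number of waypoints is

$$O\big(W(\tau_j)\lambda_j^{1-n}/\tau_j\big). \tag{8}$$

By (7) and (8), we may spend $O(\tau_j^2/\eta_j)$ samples on each waypoint of scale $j$.

**Routes.** Set $q_{-1}=x$. Given $q_{j-1}$, follow an optimal path toward the target to the point $p$ on the scale-$j$ level with $T(q_{j-1})-T(p)\in[\tau_j,2\tau_j)$. This level is available, since

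$$T(p)\ge t_1-\tau_0-2\sum_{k\le j}\tau_k\ge t_1-4\tau_j\ge\tau_j.$$

Let $q_j$ be the waypoint with the same level and cell as $p$. Lemma 4 gives $E(q_{j-1},q_j)=O(\eta_j)$.

Join $x,q_0,\dots,q_J$ and the target by optimal paths. The total length is $T(x)+\sum_jE(q_{j-1},q_j)=T(x)+O(\beta)$. Make all choices once for each waypoint, so that every waypoint in use has a single outgoing edge.

**Edges.** The edge leaving $q_j$ has length $O(\tau_j)$, also for $j=J$. Sample its state and velocity at time spacing $\eta_j/\tau_j$. This uses $O(\tau_j^2/\eta_j)$ samples. By Lemma 2(d), $e_{\mathcal D}=O(\eta_j/\tau_j)$ on the edge, so its integral is $O(\eta_j)$.

**Entry paths.** It remains to support the infinitely many paths from initial states $x$ to a given $q=q_0$. Write $\tau=\tau_0$, so that $\eta_0=\tau^3$ and we may spend $O(1/\tau)$ samples.

Let $y$ be the point at time $\tau$ on an optimal path from $q$ to the target, and put $v_q=(y-q)/\tau$. Then $\|v_q\|\asymp1$, $d(x,q)\in[\tau,3\tau]$, and

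$$d(x,q)+d(q,y)-d(x,y)\le E(x,q)=O(\tau^3).$$

By Lemma 2(c) and (d), all entry paths have velocity in a cube of radius $C\tau$ about $v_q$. They therefore lie within $O(\tau^2)$ of the segment $\{q-sv_q:0\le s\le3\tau\}$. Cover their union by $O(1/\tau)$ balls of radius $\tau^2$ with centers in $\Omega_a$.

Let $\zeta_1,\dots,\zeta_{2^n}$ be the vertices of the velocity cube. At each center $x^*$, sample the velocities $\zeta_k/\Lambda(x^*,\zeta_k)\in F(x^*)$. Suppose an entry path has velocity $v=\sum_k\alpha_k\zeta_k$, a convex combination, at a point of that ball. Taylor expansion about $v$ gives

$$\sum_k\alpha_k\Lambda(x^*,\zeta_k)=\Lambda(x^*,v)+O(\tau^2)=1+O(\tau^2),$$

because the linear terms cancel. Weights proportional to $\alpha_k\Lambda(x^*,\zeta_k)$ thus reproduce $v$ up to $O(\tau^2)$. Hence $e_{\mathcal D}=O(\tau^2)$ on every entry path, and its integral is $O(\beta)$. ∎

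*Proof of Theorem 2.* We choose small constants $c_0$, $a_1$ and $c_1$, in that order. Let $\mathcal A=\{2^k\epsilon:k\ge0\}\cap(0,a_1]$. Take the union of a fixed $c_1$-dense dataset with states in $\Omega$ and the datasets of Lemma 5 for $a\in\mathcal A$, $\beta=c_0a$. Summing over the dyadic values of $a$ gives $O(R(\epsilon))$ points.

Suppose $t\in I$ and $V(x,t)\ge\epsilon$. For $a\in\mathcal A$, let $x_a=\Psi_{a-\epsilon}(x)$, and let $s_a=O(a-\epsilon)$ be the length of the flow line from $x$ to $x_a$. Choose the largest $a\in\mathcal A$ with

$$s_*:=s_a+T_a(x_a)\le t.$$

The value $a=\epsilon$ qualifies. Follow the flow line, parametrized as a path, to $x_a$. Then continue as follows.

- If $2a\in\mathcal A$, maximality and (4) give $T_a(x_a)\ge t-Ca\ge t_1-(c_0a)^{1/3}$, for $a_1$ small. Use the path of Lemma 5.
- Otherwise $a>a_1/2$. Use an optimal path in $\Omega_a$ to $\{l\ge a\}$.

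Stop at time $s_*$. At the point $\Psi_b(x)$ of the flow line, $g\ge\epsilon+b$ and $A\le Cc_1b$. After the flow line, $g\ge a$, while $A\le(Cc_1+C_1c_0)a$ in the first case and $A\le Cc_1$ in the second. At the final point, $l\ge a-CC_1c_0a$.

Choose the constants so that $C_0A\le b$ on the flow line, $C_0A\le a/4$ afterwards, and $l\ge3a/4$ at the end. The hypotheses of Proposition 1 then hold with slack $\epsilon/2$.

Finally, replace each sample by a neighbor in the given $c\epsilon$-dense dataset. This raises $A$ by at most $(1+L)c\epsilon t_2$, which the slack absorbs for small $c$. ∎

## Appendix C: Proof of Theorem 3

Here $a=0$. Let $\tau_j=K^j\epsilon^{1/3}$ for $0\le j\le J$, where the constant $K\ge8$ is fixed in Step 3. Take $J$ maximal with $\tau_J$ below a small constant, so that $J\asymp\log(1/\epsilon)$. Put $\tau_{-1}=0$.

Fix a nonempty set $\mathcal J\subseteq\{0,\dots,J\}$, and let $\eta=\epsilon/\#\mathcal J$ and $\lambda_j=\sqrt{\eta\tau_j}$. We prove

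$$\#X\gtrsim\#\mathcal J\cdot\min_{j\in\mathcal J}M(\tau_j,\eta). \tag{9}$$

By (5), this gives $\#X\gtrsim R(\epsilon)$ on taking $\mathcal J=\{J\}$, $\{0,\dots,J\}$ or $\{0\}$ for $n<n_c$, $n=n_c$ or $n>n_c$, respectively.

**Step 1: A random initial state.** The interior of $\Omega$ is connected and contains a point with $T>t_1$. On an interior curve from that point to the target, let $x_*$ be the first point with $T=t_1$. Any small ball $B$ about $x_*$ contains points $y_\pm$ with $T(y_-)<t_1<T(y_+)$; take $y_-$ on an optimal path from $x_*$.

Choose $B$ and $\tau_J$ small enough that the constructions in Steps 3 and 4 stay away from the obstacles and in $\{T\ge t_1/2\}$. There $d=d^\circ$ and optimal paths are geodesics.

Draw $t$ uniformly from $I\cap[t_1,t_1+c]$, with $t=t_1$ if $I$ is a point. Independently, draw $\omega$ uniformly from a small disk about $0$ orthogonal to $y_+-y_-$. By (4), the segment from $y_-+\omega$ to $y_++\omega$ has a first point $x$ with $T_\epsilon(x)=t$. Then $V(x,t)\ge\epsilon$ and $0\le t-T(x)\le C\epsilon$. Since $\omega$ is an orthogonal projection of $x-y_-$,

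$$\Pr\big[\|x-y\|\le\lambda\mid t\big]\le C\lambda^{n-1}\qquad\text{for all }y,\lambda. \tag{10}$$

**Step 2: Good scales.** The state $x$ is safe for $f_X$. Changing time gives a path $\sigma$ in $\Omega$ from $x$ to the target with $\mathrm{Len}(\sigma)+\kappa\int\rho(\sigma)\le t$. Define

$$m(s)=\big[s+T(\sigma(s))-T(x)\big]+\kappa\int_0^s\rho(\sigma).$$

Both summands are nondecreasing and start at zero, and $m\le C\epsilon$. If $\sigma(s)$ and $\sigma(s')$ are within $h$ of the same point and $s<s'$, Lipschitz continuity of $T$ gives

$$s'-s\le Ch+m(s')-m(s). \tag{11}$$

Put

$$m_j=m(\tau_j)-m(\tau_{j-1}),\qquad\bar m_j=\sum_{k=0}^j(\tau_k/\tau_j)^{1/2}m_k.$$

Then $\sum_j\bar m_j\le C_2\epsilon$, with $C_2$ independent of $K$. Call $j$ *good* if $\bar m_j\le2C_2\eta$. At least half the indices in $\mathcal J$ are good.

**Step 3: Each good scale needs samples of its own.** Let $h_j=8C_2\eta/(\kappa\tau_j)$ and $h_{-1}=Kh_0$. Independently of $x$, choose nested sets $X_{-1}\subseteq X_0\subseteq\dots\subseteq X$ such that $X_j$ is a maximal $h_j$-separated subset of $X$. The sets $Y_j=X_j\setminus X_{j-1}$ are disjoint.

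Let $j$ be good, and call a point *near* if it is within $2h_j$ of $\sigma([\tau_j/2,\tau_j])$. On this time window $\int\rho(\sigma)\le h_j\tau_j/4$. Hence $\sigma$ spends time at least $\tau_j/4$ within $h_j$ of $X$, and so within $2h_j$ of $X_j$. By (11) and $m_j\le h_j$, one point accounts for time $O(h_j)$. At least $c\tau_j/h_j$ points of $X_j$ are therefore near.

The set $X_{j-1}$ is $Kh_j$-separated and the speed is bounded. So at most $1+C\tau_j/((K-4)h_j)$ of its points are near. The constants in these two counts do not depend on $K$, and $\tau_j/h_j\gtrsim\epsilon^{-1/3}$. Fixing $K$ large, we conclude that

$$\text{at least }c\tau_j/h_j\text{ points of }Y_j\text{ are near.} \tag{12}$$

**Step 4: Each sample serves few initial states.** For each $q\in X$ in the region of Step 1, fix an optimal path to the target, independently of $x$. Let $\Gamma_q(s)$ be the point reached by extending its initial geodesic backward for time $s$. We claim that, if $j$ is good and $q$ is near, then

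$$|t-T(q)|\le C\tau_j,\qquad\big\|x-\Gamma_q(t-T(q))\big\|\le C\lambda_j. \tag{13}$$

Set $z_k=\sigma(\tau_k)$ for $-1\le k<j$, and $z_j=q$. Let $z_{j+1}$ be the point at time $\tau_j$ on the fixed path from $q$. Write $E_k=E(z_{k-1},z_k)$. Then $E_k\le m_k$ for $k<j$, and $E_{j+1}=0$.

To bound $E_j$, take $p\in\sigma([\tau_j/2,\tau_j])$ within $2h_j$ of $q$. We have $E(z_{j-1},p)\le m_j$ and

$$d(z_{j-1},p)\ge T(z_{j-1})-T(p)\ge\tau_j/2-\tau_{j-1}-m_j\ge\tau_j/4.$$

Lemma 1 and $\tau_j^3\ge\eta$ now give

$$E_j\le2m_j+Ch_j^2/\tau_j=O(\eta).$$

Join $z_{-1},\dots,z_{j+1}$ by shortest geodesics, using the fixed path for the last one. For $0\le k\le j$, both segments at $z_k$ have length at least $c\tau_k$. Also, $d(z_{k-1},z_{k+1})\ge T(z_{k-1})-T(z_{k+1})$. By Lemma 2(a), the velocity jump $\theta_k$ at $z_k$ satisfies

$$\tau_k\theta_k^2\lesssim E_k+E_{k+1}.$$

Let $s_k=O(\tau_k)$ be the length of this broken geodesic from $x$ to $z_k$. Extend the segment leaving $z_k$ backward for time $s_k$, and call the endpoint $y_k$. Then $y_{-1}=x$ and $y_j=\Gamma_q(s_j)$. Extending instead the segment arriving at $z_k$ leads to $y_{k-1}$. Smooth dependence on the velocity gives $\|y_k-y_{k-1}\|\lesssim\tau_k\theta_k$. By the Cauchy-Schwarz inequality,

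$$\|x-\Gamma_q(s_j)\|\lesssim\sum_{k=0}^j\sqrt{\tau_kE_k}\lesssim\sqrt{\tau_j(\bar m_j+\eta)}\lesssim\lambda_j.$$

Finally, $s_j=T(x)-T(q)+\sum_{k\le j}E_k=t-T(q)+O(\epsilon)$, and $\epsilon\le\lambda_j$ for small $\epsilon$. This proves (13).

**Step 5: Double counting.** By Steps 2–4, every outcome $(\omega,t)$ satisfies

$$\sum_{j\in\mathcal J}\frac{h_j}{\tau_j}\,\#\{q\in Y_j:\text{(13) holds}\}\gtrsim\#\mathcal J.$$

For fixed $q$ and $j$, the first condition in (13) has probability $O(\tau_j/W(\tau_j))$. Given $t$, the second has probability $O(\lambda_j^{n-1})$ by (10). Taking expectations and using $h_j\asymp\eta/\tau_j$ yields

$$\sum_{j\in\mathcal J}\frac{\#Y_j}{M(\tau_j,\eta)}\gtrsim\#\mathcal J.$$

The sets $Y_j$ are disjoint, so (9) follows.

**Separated data.** Suppose $X$ is $h$-separated, where we may assume $h\le1$. Take any path $\sigma$ from Step 2, whose length is at least $t_1/2$. For $\alpha\le1/4$, it comes within $\alpha h$ of $O(1/h)$ points of $X$. By (11), it spends time $O(\alpha+\epsilon/h)$ within $\alpha h$ of $X$. Fix $\alpha$ small. Either $h=O(\epsilon)$, or this time is at most $t_1/4$. In the latter case $\alpha ht_1/4\le\int\rho(\sigma)=O(\epsilon)$, so again $h=O(\epsilon)$. ∎
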